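\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Blotto Games with Costly Winnings and No Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nowik and Nowik proved that their $n$-stage Blotto game with costly winnings has a unique Nash equilibrium when all initial resources exceed an explicit bound $M$. We show that with smaller resources the 2-person game may have no Nash equilibrium at all, pure or mixed. We assume equal payoffs and a regular sequence of fees, the last fee being 1; this covers both of their examples. Then $M$ cannot be replaced by $M-n$. For resources $A,B$ of order $M$, whose sum exceeds $n$ times the first fee by a fixed factor, the boundary between existence and nonexistence is asymptotically the curve $(A+B)\ln\frac{A+B}{\max(A,B)}=M$.
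\end{abstract}

\maketitle

\section{Introduction}

In the Blotto game with costly winnings of I.~Nowik and T.~Nowik (\cite{nn}), players with limited resources compete over $n$ consecutive stages. Each stage is awarded by a lottery whose odds are the amounts invested in it, and its winner pays a maintenance fee out of the resource he has left. The main theorem of \cite{nn} gives a number $M$ such that if every player starts with more than $M$, then there is a unique Nash equilibrium. In it the players invest in proportion to their resources.

The number $M$ may be much larger than the sum of the fees. When all fees and payoffs are 1 it is about $n\ln n$, while the fees add up to $n-1$. One might expect that the excess is needed only for proportional play, and that poorer players would settle on some more cautious equilibrium. We show that it is needed for the existence of any equilibrium, even in randomized, history dependent strategies.

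We consider two players and equal payoffs, and assume that the fees are \emph{regular}: holding an asset longer costs no less in total and no more per stage, and holding it for one stage costs 1. The two extreme cases are the two examples of \cite{nn}, namely constant fees, and the linear fees of the biological model of \cite{n}. We prove that for every $n\geq2$ there are resources $A,B>M-n$ for which no equilibrium exists (Theorem~\ref{t1}).

We then locate the boundary of existence in long games. Let
$$\Lambda(A,B)=(A+B)\ln\frac{A+B}{\max(A,B)}.$$
Suppose that $A,B$ are of order $M$, and that $A+B$ exceeds $n$ times the first fee by a fixed factor. Our main result is that there is no equilibrium if $\Lambda(A,B)\leq M-Cn$, for a suitable constant $C$ (Theorem~\ref{t2}). This is asymptotically sharp, since for large $n$ an equilibrium exists if $\Lambda(A,B)\geq(1+\ep)M$ (Proposition~\ref{ex}). For constant fees and equal resources of order $n\ln n$, the transition is at $\frac12n\log_2n$.

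The obstruction is a position, two stages before the end, in which one player cannot afford the fee. His opponent would like to invest the least positive amount, and there is none. The work lies in showing that no equilibrium can avoid these positions, although the runs of outcomes leading to them are very unlikely. The game is not of fixed sum, so an equilibrium could in principle use threats to steer the play elsewhere. We show that the payoffs which the players can guarantee leave too little room for this.

The Blotto game goes back to Borel (\cite{b}), and its lottery version to Friedman (\cite{f}, see also \cite{dm}). Sequential versions without fees are studied in \cite{se}, \cite{kks}, \cite{aci}. In particular, without fees proportional play is an equilibrium for all resources (\cite{aci}). Nonexistence caused by discontinuous payoffs is classical for deterministic battles (\cite{sw}), and the lack of a best reply in an uncontested lottery is also familiar (see e.g.\ \cite{bflm}). The closest work is \cite{nn}. Its Theorem~3.4 shows that against a rich opponent, a player for whom proportional play may become illegal gets less than his proportional share. It does not address whether some other equilibrium exists in that case.

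Section~\ref{tg} sets up the game, and Section~\ref{ro} treats the case of one very rich player. Section~\ref{gp} contains the estimates for long games, and Section~\ref{ne} proves the main result.

\section{The 2-person game}\label{tg}

We count the stages from the end, and write $f_i$ for the fee of a stage that is followed by $i$ further stages, with $f_0=0$.

\begin{dfn}
The sequence $f_1,f_2,\dots$ is \emph{regular} if $f_1=1$, \ $f_i$ is nondecreasing, and $\gamma_i=f_i/i$ is nonincreasing.
\end{dfn}

A regular sequence is fixed throughout. Let $h_j=\sum_{i=1}^{j-1}\gamma_i$. Then $1/i\leq\gamma_i\leq1$, \ $f_{j-1}\leq h_j$, and $h_j\to\infty$.

In the \emph{position} $(j,A,B)$ there are $j$ stages to go, and the players PI, PII hold resources $A,B$. With $f=f_{j-1}$, the next stage is played as follows.
\begin{enumerate}
\item The players simultaneously invest $x,y\geq0$, where $x=0$ or $x\leq A-f$, and $y=0$ or $y\leq B-f$. Both investments are spent.
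\item If $x+y>0$ then PI wins with probability $q=\frac{x}{x+y}$, and otherwise PII wins. If $x=y=0$ then nobody wins.
\item The winner receives payoff 1, and pays $f$ out of his resource.
\end{enumerate}
The game starting at $(n,A,B)$ is that of \cite{nn} with $w_k=1$ and $c_k=f_{n-k}$. The bound given there is
$$M=n\cdot\max_{1\leq j\leq n}(f_{j-1}+h_n-h_j)=nh_n.$$

A strategy chooses the distribution of the next investment as a Borel function of all past investments and outcomes. Let $V_j(A,B)$ be the infimum over PII's strategies of the supremum of PI's expected payoff. It is nonincreasing in $B$. We denote the expected payoffs in a Nash equilibrium by $u_1,u_2$, so that $u_1\geq V_j(A,B)$ and $u_1+u_2\leq j$. Primes refer to the next position, and $X$ is the indicator that PI wins the current stage.

Against a fixed strategy, a player faces a finite horizon Borel decision problem with bounded rewards. For every $\eta>0$, such a problem has a universally measurable policy which is $\eta$-optimal from all states simultaneously (\cite[Chapter 8]{bs}). A change on a null set of histories makes the policy Borel. This justifies the following two standard facts.
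\begin{enumerate}
\item[(E1)] In an equilibrium, the continuation after the first stage is almost surely an equilibrium of the position reached.
\item[(E2)] Against any strategy of PII, after any allowed first investment, PI can obtain at least $\E[X+V_{j-1}(A',B')]$ up to an arbitrarily small error. The same holds with the players interchanged.
\end{enumerate}

For a position $(j,A,B)$ we always write
$$\alpha=\frac Aj,\qquad\beta=\frac Bj,\qquad t=\alpha+\beta,\qquad p=\frac\alpha t.$$
We call $t$ the \emph{price}, and $A/t=jp$ the \emph{share} of PI. The \emph{proportional investments}, which are those of \cite{nn}, are $a=p(t-f)$ and $b=(1-p)(t-f)$. The next proposition is a form of the computation behind Theorem~3.4 of \cite{nn}.

\begin{prop}\label{id}
Let $j\geq2$, $A>0$, $t>f$. If PI invests $a$ and PII invests $y$, then
\begin{equation}\label{dyn}
\alpha'=\alpha+(p-X)\gamma_{j-1},\qquad t'=t+\frac{b-y}{j-1},
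\end{equation}
\begin{equation}\label{gain}
\E\Big[X+\frac{A'}{t'}\Big]-\frac At=j(q-p)\Big(1-\frac t{t'}\Big)=\frac{jp(y-b)^2}{(j-1)t'(a+y)}.
\end{equation}
The investment $a$ is allowed if $\alpha\geq1$. In any position with $\alpha>h_j$, proportional play guarantees PI his share. The same holds for PII.
\end{prop}

\begin{proof}
Equations \eqref{dyn} are immediate from the rules. We have $a=q(a+y)$ and $a+y+f=jt-(j-1)t'$, so $\E A'=jpt-q\big(jt-(j-1)t'\big)$. This gives the first equality in \eqref{gain}. The second follows from $q-p=p(b-y)/(a+y)$.

If $\alpha\geq1$ then $a\leq\alpha\leq A-f$. If $\alpha>h_j$ and $j\geq2$, then $\alpha>1$, $t>f$ and $\alpha'>h_{j-1}$. The guarantee now follows from \eqref{gain} by induction, the case $j=1$ being clear.
\end{proof}

All our nonexistence results will be reduced to the following positions.

\begin{prop}\label{dead}
If $0<A\leq1<B$ then $(2,A,B)$ has no Nash equilibrium.
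\end{prop}

\begin{proof}
Suppose it has one. PI must first invest 0. If PII invests 0 then he gets at most 1. If he invests $y>0$, then by (E1) PI almost surely expects at least $\frac A{A+B-1-y}$ from the last stage. In both cases PII expects strictly less than $2-\frac A{A+B-1}$. But he can come arbitrarily close to this payoff, by investing a small positive amount and then all that he has left.
\end{proof}

\section{A rich opponent}\label{ro}

In this section the number of stages is fixed and $B\to\infty$.

\begin{dfn}
$Z_j$ is the set of $A>0$ for which there are a neighborhood $U$ of $A$ and a number $B_0$, such that no position $(j,\tilde A,B)$ with $\tilde A\in U$ and $B>B_0$ has a Nash equilibrium.
\end{dfn}

By Proposition~\ref{dead} we have $(0,1)\subseteq Z_2$.

We first bound $V_j$ from below. Suppose PI splits $A$ into $j$ parts $x_l$, and invests them in order until his first win. Whatever PII does, his investments $y_l$ along PI's run of losses add up to at most $B$, so
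$$\prod\Big(1+\frac{x_l}{y_l}\Big)\geq1+\sum\frac{x_l}{y_l}\geq1+\frac{(\sum\sqrt{x_l})^2}B,$$
where terms with $x_l=0$ are omitted. The probability that PI never wins is the expected reciprocal of the left side. Thus
\begin{equation}\label{plan}
V_j(A,B)\geq\frac{v_j(A)}{v_j(A)+B},
\end{equation}
where $v_j(A)=(\sum\sqrt{x_l})^2$ is given by the following splittings, all allowed by the rules:
$$\begin{array}{lll}
v_1(A)=A,&A\geq0,&(A);\\
v_j(A)=jA,&A\geq j,&(\alpha,\dots,\alpha);\\
v_2(A)=A,&0\leq A\leq1,&(0,A);\\
v_2(A)=\big(1+\sqrt{A-1}\big)^2,&1\leq A\leq2,&(A-1,1);\\
v_3(A)=\big(1+\sqrt{2(A-1)}\big)^2,\ &2f_2-1\leq A\leq3,\ &(\frac{A-1}2,\frac{A-1}2,1).
\end{array}$$
Each $v_j$ is continuous on its domain. Put $\ell_j(A)=A-v_j(A)/j$, which vanishes if $j=1$ or $A\geq j$, and
$$L_j(\alpha)=\alpha\sum_{i=1}^{j-1}\ell_i\big(i(\alpha-\gamma_i)\big).$$

Suppose now that $j\geq3$, $A>0$ and $A\notin Z_j$. Then there are positions $(j,A_\nu,B_\nu)$ having equilibria, with $A_\nu\to A$ and $B_\nu\to\infty$. Passing to a subsequence, the distribution of PI's first investment converges weakly to a probability measure $\mu$.

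\begin{prop}\label{mu}
The measure $\mu$ has the following properties.
\begin{enumerate}
\item It gives no mass to $\{x>0:A-x-f_{j-1}\in Z_{j-1}\}$.
\item If $\alpha=A/j>1$ and $L_j$ is defined in a neighborhood of $\alpha$, then $\mu$ has mean $\alpha$ and variance at most $\frac{j-1}jL_j(\alpha)$.
\end{enumerate}
\end{prop}

\begin{proof}
We omit the index $\nu$, and let $\alpha$ denote the limiting value.

(1) Take a point $x_0$ of this set, and let $B_0$ be as in the definition of $Z_{j-1}$. By Proposition~\ref{id} PII can guarantee his share, so $u_1\to0$. Hence for large $\nu$ we have $B-y>B_0$ with positive probability, since otherwise PI could get $\frac A{A+B_0}$ by saving everything for the last stage. The two investments are independent, and a positive investment wins with positive probability. So by (E1), for all large $\nu$ PI almost surely avoids a fixed open neighborhood of $x_0$. This neighborhood is then $\mu$-null.

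(2) Let $\bar x$ be the mean of $\mu$. PII may deviate by investing $\theta B$, where $0<\theta<1$, and then guaranteeing his share. With \eqref{plan} this gives
$$\frac{jA}{jA+B}\leq j-u_2\leq\E\Big[\frac x{\theta B}+\frac{(j-1)(A-x)}{(1-\theta)B-f}\Big].$$
In the limit, $jA\leq\frac{\bar x}\theta+\frac{(j-1)(A-\bar x)}{1-\theta}$. Equality holds at $\theta=1/j$, so the derivative in $\theta$ vanishes there. This says that $\bar x=\alpha$.

For the variance, we prove by induction on $j\geq1$ that
\begin{equation}\label{second}
V_j(A,B)\geq\frac At-\frac{L_j(\alpha)+o(1)}{t^2}\qquad\text{as }A\to j\alpha,\ B\to\infty.
\end{equation}
This is clear for $j=1$. For $j\geq2$ let PI invest $a$, which tends to $\alpha$. By (E2) it is enough to prove the same bound for $R=\E[X+V_{j-1}(A',B')]$, along an arbitrary sequence of investments $y$ of PII. We may assume that $y/B\to\theta\in[0,1]$.

Applying \eqref{plan} after a loss, we get $R\geq\frac w{1+w}$ with $w=\frac ay+\frac{(j-1)(A-a)}{B-y}$. Thus
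$$\liminf BR\geq\frac\alpha\theta+\frac{(j-1)^2\alpha}{1-\theta}.$$
If $\theta\neq1/j$ then this is larger than $j^2\alpha=\lim BA/t$, and we are done. If $\theta=1/j$ then $t'\sim t$ and $q\sim\alpha/t$. After a loss, the induction hypothesis gives $V_{j-1}\geq A'/t'-(L_{j-1}(\alpha)+o(1))/t^2$. After a win, $A'\to(j-1)(\alpha-\gamma_{j-1})$, and \eqref{plan} gives $V_{j-1}\geq A'/t'-(\ell_{j-1}(A')+o(1))/t$. Averaging and using \eqref{gain} proves \eqref{second}.

Finally let PII deviate to proportional play. Since $x$ is bounded, \eqref{gain} for PII gives
$$u_2\geq\frac Bt+\frac1{t^2}\Big(\frac j{j-1}\int(x-\alpha)^2d\mu+o(1)\Big).$$
We add \eqref{second} and use $u_1+u_2\leq j=\frac At+\frac Bt$.
\end{proof}

We will combine the two parts through the following remark. If $\mu$ has mean $\alpha$ and gives no mass to $(\alpha-r,\alpha+r')$, then its variance is at least $rr'$. Indeed, $(x-\alpha+r)(x-\alpha-r')\geq0$ almost surely.

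\begin{prop}\label{three}
If $f_2=2$ then $(3,\frac{27}7)\subseteq Z_3$. If $f_2<2$ then $\big(2f_2-1,\frac32(f_2+1)\big)\subseteq Z_3$.
\end{prop}

\begin{proof}
Suppose $A$ is in the given interval but not in $Z_3$. By Proposition~\ref{mu}(1), $\mu$ gives no mass to
$$I=\big(\max(A-f_2-1,0),\ A-f_2\big).$$

If $f_2=2$, put $u=2\alpha-2\in(0,\frac47)$. Then $I=(\alpha-(1-u),\alpha+u)$ and $L_3(\alpha)=\alpha u/2$. By Proposition~\ref{mu}(2) we get $u(1-u)\leq\alpha u/3$, contradicting $1-u>\frac37>\alpha/3$.

Now let $f_2<2$. In a position $(2,A',B')$ with $A'\geq1$ and $B'>1$, PII may invest $\theta(B'-1)$ and then $(1-\theta)(B'-1)$, where $0<\theta\leq\frac12$. PI's first investment there is at most $A'-1$, so the expected number of stages that PII does not win is at most
$$\frac1{B'-1}\Big(\frac{A'-1}\theta+\frac1{1-\theta}\Big).$$
The infimum of the bracket over $\theta$ is $v_2(A')$. In particular $v_2$ is concave on $[1,\infty)$.

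In the three-stage game, let PII deviate by investing $\theta B$, with a new $\theta\in(0,1)$. If he wins he continues as above. If he loses, which has probability $O(1/B)$, he guarantees his share and so concedes only a further $O(1/B)$. Comparing with \eqref{plan} as before, we get
$$v_3(A)\leq\frac{\bar x}\theta+\frac1{1-\theta}\int v_2(A-x)\,d\mu.$$
Minimizing over $\theta$ and using Jensen's inequality,
$$\sqrt{v_3(A)}\leq\sqrt{\bar x}+\Big(\int v_2(A-x)\,d\mu\Big)^{1/2}\leq\sqrt{\bar x}+\sqrt{v_2(A-\bar x)}.$$
The right side is $\sum\sqrt{x_l}$ for a splitting of $A$ into three parts, the first being $\bar x$ and the last at least 1. Among splittings whose last part is at least 1, this strictly concave function has maximum $\sqrt{v_3(A)}$, attained only at the splitting listed after \eqref{plan}. So $\bar x=\min(\frac A3,\frac{A-1}2)$, and Jensen's inequality is an equality.

Our assumption on $A$ implies $\bar x\in I$. Since $\mu$ is supported in $[0,A-f_2]$ and misses $I$, it has mass both at $A-f_2$ and below it. Equality in Jensen's inequality then makes $v_2$ affine on an interval with left endpoint $f_2$. This is false, as $v_2$ is strictly concave on $[1,2]$.
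\end{proof}

From now on let $D=\frac{17}{30}$ if $f_2<2$, and $D=\frac56$ if $f_2=2$.

\begin{thm}\label{t1}
For regular fees and every $n\geq2$ we have $M-Dn\in Z_n$. In particular, there are $A,B>M-n$ for which the game $(n,A,B)$ has no Nash equilibrium.
\end{thm}

\begin{proof}
Let $A_j=j(h_j-D)$. We show $A_j\in Z_j$ by induction on $j$. For $j=2$ we have $0<A_2<1$. Next, $A_3$ equals $\frac32(f_2+1)-\frac15$ if $f_2<2$, and $\frac72$ if $f_2=2$. In both cases $A_3\geq\frac{14}5$, and Proposition~\ref{three} gives
$$\big(A_3-\tfrac12,\ A_3+\tfrac15\big)\subseteq Z_3.$$

Let $j\geq4$, $\alpha=h_j-D$, and suppose $A_j\notin Z_j$. Note that
$$A_j-x-f_{j-1}=A_{j-1}-(x-\alpha).$$
Since $\gamma_3\geq f_2/3$, in both cases $h_4-D-\gamma_2=1+\gamma_3-D\geq\frac{23}{30}$. In particular $\alpha>1$.

If $j=4$, then $\mu$ has mean $\alpha$ and misses $(\alpha-\frac15,\alpha+\frac12)$, so its variance is at least $\frac1{10}$. On the other hand $\alpha<\frac52$, and we have $\ell_2(A)=\frac12(1-\sqrt{A-1})^2$ on $[1,2]$ and $\ell_3(A)=\frac13(\sqrt2-\sqrt{A-1})^2$ for $A\leq3$. The arguments of $\ell_2,\ell_3$ in $L_4(\alpha)$ are at least $\frac32$ and $\frac{14}5$ respectively. So the variance is at most
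$$\frac34\cdot\frac52\Big(\frac12\big(1-\sqrt{1/2}\big)^2+\frac13\big(\sqrt2-\sqrt{9/5}\big)^2\Big)<\frac{15}8\cdot\frac1{20}<\frac1{10},$$
a contradiction.

If $j\geq5$, then $\alpha-\gamma_i\geq\frac{23}{30}+\frac14>1$ for all $i\geq2$, so $L_j(\alpha)=0$. Thus $\mu$ is concentrated at $\alpha$. Since $A_{j-1}\in Z_{j-1}$, this contradicts Proposition~\ref{mu}(1).
\end{proof}

\section{Guaranteed payoffs}\label{gp}

We now need estimates which are uniform in the number of stages. The first is crude, but holds in every position.

\begin{prop}\label{crude}
Let $F\geq\max(f_{j-1},1)$ and $\eta>0$. In the position $(j,A,B)$, PI can guarantee $\frac{A-F}{\max(t,F)}-\eta$.
\end{prop}

\begin{proof}
We use induction on $j$, the case $j=1$ being clear. For $j\geq2$ we may assume that $A>F$, and then that $F=f$. If PI invests $x$, then by the induction hypothesis he obtains, up to an arbitrarily small error,
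$$\E\Big[X+\frac{A'-f}{\max(t',f)}\Big].$$
When $t'\leq f$, this equals $(A-f-x)/f$.

If $t\leq f$, PI takes $x>0$ small. Then somebody pays the fee, so $t'\leq f$ and we are done. If $t>f$, he takes $x=(A-f)\frac{t-f}{jt}$. This is allowed, and it is the proportional investment for the resources $A-f$, $B+f$. When $t'\geq f$, the identity \eqref{gain} for these resources shows that the expectation is at least $(A-f)/t$. When $t'<f$, the same follows from $x\leq(A-f)(1-f/t)$.
\end{proof}

For the rest of this section fix $0<\delta\leq\frac1{10}$, and put $\alpha_*=400/\delta^2$ and $K=8\alpha_*$. We start at a position $(n,A,B)$, $n\geq2$, of price $t_0$, and assume
\begin{equation}\label{hyp}
t_0\geq K,\qquad f_{n-1}\leq(1-2\delta)t_0,\qquad A,B\geq\alpha_*n.
\end{equation}

\begin{dfn}
In the \emph{cautious strategy}, PI invests proportionally until he first reaches a position of one of the following kinds.
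\begin{enumerate}
\item[(a)] $j=1$.
\item[(b)] $j\geq2$ and $|t-t_0|>\delta t_0$.
\item[(c)] $j\geq2$, \ $|t-t_0|\leq\delta t_0$ and $\alpha<\alpha_*$.
\end{enumerate}
We say that he \emph{stops} there. In case (a) he then invests everything. In cases (b) and (c) he continues by Proposition~\ref{crude} with $\eta=\frac1{3t_0}$, taking $F=f_j$ in case (b) and $F=f_{j-1}$ in case (c).
\end{dfn}

For each stage played before the stop, with $j,t,f$ referring to that stage, let
$$\hat t=\max(t',f),\qquad z=(j-1)\frac{|\hat t-t|}t.$$
By \eqref{dyn}, $z=|y-b|/t$ whenever $t'\geq f$. Define also
$$\phi(z)=\frac{z^2}{1+z},\qquad\rho_j=1-\exp\Big(-\frac{Kh_j}{t_0}\Big),\qquad d_j(\alpha)=\frac{2h_j}{t_0}\,\rho_j^{\max(\alpha-\alpha_*,0)},$$
with $d_1=0$. The next proposition is the key estimate. The idea is that PII can push PI towards a stop, by changing the price or by letting him win, but pays for this more than he gains.

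\begin{prop}\label{key}
Assume \eqref{hyp}. Against any strategy of PII, the cautious strategy gives PI an expected payoff of at least
$$\frac A{t_0}-d_n\Big(\frac An\Big)+\frac{\E\phi(z)}{4t_0},$$
where $z$ refers to the first stage. If a stop of kind \textup{(c)} is impossible, then it guarantees $A/t_0$.
\end{prop}

\begin{proof}
For each stage before the stop let $G=\E[X+A'/\hat t\,]-A/t$, where $A$ is PI's current resource, and the expectation is conditional on the past and on PII's investment $y$. We claim that
\begin{equation}\label{G}
G\geq\alpha\,\phi(z)/\hat t.
\end{equation}
If $t'\geq f$, this follows from \eqref{gain} and $a+y\leq t(1+z)$. If $t'<f$, then $G=(A-a)/f-A/t=\alpha z/f$. Note also that $\hat t\leq2t\leq3t_0$, and that $\hat t=t'$ unless PI stops right after this stage.

Let $\Gamma$ be the sum of the $G$'s. Suppose PI stops with $i$ stages to go and resource $A^*$, and let $t^*$ be the last value of $\hat t$. His number of wins so far plus $A^*/t^*$ has expectation $A/t_0+\E\Gamma$. From the remaining stages he guarantees $A^*/t^*$ minus a \emph{shortfall}, which we now bound.

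In case (a) there is no shortfall.

In case (b) the shortfall is $f_i/t^*+\eta\leq2i/t^*$. We show that $\Gamma\geq4i/t^*$, so that the shortfall is at most $\Gamma/2$. Let $z_l$ be the value of $z$ in the stage that leaves $l$ stages to go. If $t^*<t_0/2$, then $z_i\geq i/3$, so $\phi(z_i)\geq i/12$ and \eqref{G} suffices. Suppose $t^*\geq t_0/2$. Since $|t^*-t_0|>\delta t_0$, we have $\sum_{l\geq i}z_l/l\geq\delta/2$. For $0\leq\lambda\leq\frac12$ we have $\phi(z)\geq\frac12\min(z,z^2)\geq\lambda z-\lambda^2/2$. Taking $\lambda=\frac{\delta i}{4l}$ for $z_l$, and using $\sum_{l\geq i}l^{-2}\leq2/i$, we get $\sum\phi(z_l)\geq\delta^2i/16$. Every $\hat t$ is at most $6t^*$, so by \eqref{G},
$$\Gamma\geq\frac{\alpha_*\delta^2i}{96\,t^*}\geq\frac{4i}{t^*}.$$
This already proves the last statement of the proposition.

In case (c) the shortfall is $f_{i-1}/t^*+\eta\leq2h_i/t_0=d_i(A^*/i)$. To bound its expectation, we show that in each stage before the stop, conditionally on the past and on $y$,
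\begin{equation}\label{super}
\E\,d_{j-1}(\alpha')\leq d_j(\alpha)+G/4.
\end{equation}
Put $k=j-1$, where we may assume $k\geq2$. Let $d=d_k(\alpha)$ and $H=d\gamma_k(1/\rho_k-1)$. By \eqref{dyn}, after a loss $d_k(\alpha')\leq d$, and after a win $d_k(\alpha')\leq d\rho_k^{-\gamma_k}\leq d+H$. So the left side of \eqref{super} is at most $d+qH$.

Since $1/\rho_k-1\leq\frac{t_0}{Kh_k}$, we have $H\leq2/K$. If $q>2p$, then $b-y>(t-f)/2\geq\delta t/2$. In that case \eqref{gain} and $(j-1)t'\leq jt$ give
$$G\geq(q-p)\frac{b-y}t\geq(q-p)\frac\delta2\geq4(q-p)H.$$
Thus in all cases $qH\leq2pH+G/4$, and it remains to check that $d+2pH\leq d_j(\alpha)$. By concavity $h_j/h_k\geq\rho_j/\rho_k$, so
$$\frac{d_j(\alpha)}d\geq\Big(\frac{\rho_j}{\rho_k}\Big)^{\alpha-\alpha_*+1}\geq1+\frac\alpha{\alpha_*}\Big(\frac{\rho_j}{\rho_k}-1\Big).$$
Since $K\gamma_k\leq t_0$,
$$\frac{\rho_j}{\rho_k}-1=\Big(\frac1{\rho_k}-1\Big)\Big(1-\exp\Big(-\frac{K\gamma_k}{t_0}\Big)\Big)\geq\Big(\frac1{\rho_k}-1\Big)\frac{K\gamma_k}{2t_0}.$$
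Hence $d_j(\alpha)\geq d+4\alpha H/t_0\geq d+2pH$, which proves \eqref{super}.

Summing \eqref{super} up to the stop, case (c) contributes at most $d_n(A/n)+\E\Gamma/4$ to the expected shortfall. So PI gets at least $A/t_0-d_n(A/n)+\E\Gamma/4$. Finally, \eqref{G} for the first stage gives $\Gamma\geq\phi(z)/t_0$.
\end{proof}

When both players have such a guarantee, an equilibrium has little freedom.

\begin{prop}\label{rigid}
Assume \eqref{hyp}, let $d=d_n(\min(A,B)/n)$, and suppose that $\omega=4\sqrt{t_0^3d}<1$. Then in every Nash equilibrium of $(n,A,B)$, with positive probability the first investments satisfy $x,y>0$, \ $|x-a|\leq\omega$ and $|y-b|\leq\omega$.
\end{prop}

\begin{proof}
Each player may deviate to his cautious strategy. Let $z(y)$ and $z(x)$ be the corresponding values of $z$ in the first stage. Adding the two bounds of Proposition~\ref{key} and using $u_1+u_2\leq n$, we get
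$$\E\big[\phi(z(x))+\phi(z(y))\big]\leq8t_0d=\frac{\omega^2}{2t_0^2}.$$
So with positive probability $z(x),z(y)\leq\omega/t_0$. The case $t'<f$ would give $z\geq2\delta>1/t_0$. Hence on this event $z(x)=|x-a|/t_0$ and $z(y)=|y-b|/t_0$. Both investments are positive, because $a,b\geq2\delta\alpha_*>1$.
\end{proof}

\section{Nash equilibrium in long games}\label{ne}

Fix $0<\ep\leq\frac12$. We consider games $(n,A,B)$, $n\geq2$, which satisfy
\begin{equation}\label{range}
\begin{gathered}
A,B\geq\ep M,\qquad A+B\geq(1+\ep)nf_{n-1},\\
\text{and, if }\gamma_i\not\to0,\text{ also }A,B\leq M/\ep.
\end{gathered}
\end{equation}
Put $s=(A+B)/n$, \ $Q=\exp(1/\ep)$ and $\kappa=\ep/(24Q^2)$. Note that $s\geq2\ep h_n$.

We first find a run of outcomes along which proportional play leads to the positions of Theorem~\ref{t1}, while keeping both players rich enough for Proposition~\ref{rigid}.

\begin{prop}\label{steer}
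There is a constant $C$, depending only on $\ep$ and the fee sequence, with the following property. Fix $J\geq2$, and let $n\to\infty$ along games satisfying \eqref{range}, $A\leq B$ and $\Lambda(A,B)\leq M-Cn$. Then one can choose $X_J,\dots,X_{n-1}\in\{0,1\}$ so that the numbers
$$\bar\alpha_n=\frac An,\qquad\bar\alpha_i=\Big(1+\frac{\gamma_i}s\Big)\bar\alpha_{i+1}-\gamma_iX_i$$
satisfy $\bar\alpha_J\to h_J-D$ and, for large $n$,
$$\min(\bar\alpha_j,\ s-\bar\alpha_j)\geq2\kappa h_j-1\qquad(J\leq j\leq n).$$
\end{prop}

\begin{proof}
Let $\Pi_j=\prod_{i=J}^{j-1}(1+\gamma_i/s)$, so that $1\leq\Pi_j\leq Q$, and let $g_i=\gamma_i\Pi_i=s(\Pi_{i+1}-\Pi_i)$. Then
\begin{equation}\label{lin}
\begin{gathered}
\Pi_j\bar\alpha_j=\bar\alpha_J+\sum_{i=J}^{j-1}g_iX_i,\\
\Pi_j(s-\bar\alpha_j)=s-\bar\alpha_J+\sum_{i=J}^{j-1}g_i(1-X_i).
\end{gathered}
\end{equation}
So we need a set $S=\{i:X_i=0\}$ whose weight $\sum_{i\in S}g_i$ is $\Sigma+o(1)$, where
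$$\Sigma=\Pi_nB/n-s+h_J-D.$$

We have $s\ln\Pi_n\geq h_n-h_J-1/\ep$. The assumption on $\Lambda$ says that $s\ln\frac{ns}B\leq h_n-C$. Together these give $\Pi_nB/n\geq s+C-h_J-1/\ep$, and so
$$\Sigma\geq C-1-1/\ep.$$
We take $C\geq1+1/\ep$, so that $\Sigma\geq0$. In the other direction,
$$\sum_{i=J}^{n-1}g_i-\Sigma=\Pi_nA/n-h_J+D\geq\ep h_n-h_J.$$
Let $m$ be the largest index with $h_m\leq\frac{\ep h_n}{2Q}$. Then $m\to\infty$, and for large $n$ the interval $[m,n)$ has weight at least $\Sigma$. Therefore every number in $[0,\Sigma]$ is within $Q\gamma_m$ of the weight of some final segment of $[m,n)$. If $\gamma_i\to0$, we let $S$ be such a segment for $\Sigma$.

If $\gamma_i\to\gamma>0$, a finer adjustment is needed. Here $m\sim\frac{\ep n}{2Q}$ and $s\leq2h_n/\ep\sim2\gamma n/\ep$. Uniformly for $m/4\leq i\leq m$ we have $g_i=\gamma\Pi_i+o(1)$ and $\gamma/s\leq\Pi_{i+1}-\Pi_i\leq Q/s$. Thus $g_{i+1}-g_i=o(1)$, and for large $n$ the weight $g_i$ grows by at least $c=\gamma\ep^2/(20Q)$ across each of $[m/4,m/2]$ and $[m/2,3m/4]$.

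Fix an integer $r>2Q/c$, and take $C=rQ+1+1/\ep$. A block of $r$ consecutive indices starting at $\lfloor m/2\rfloor$ has weight at most $rQ\leq\Sigma$. Add to it a final segment of $[m,n)$, so that the total weight is within $Q$ of $\Sigma$. Now slide the start of the block between $m/4$ and $3m/4$. The total weight changes in steps of size $o(1)$, and it changes by more than $Q$ in each direction. So some location of the block gives total weight $\Sigma+o(1)$, and this defines $S$.

In both cases $X_i=1$ for all $i<m'=\lceil m/4\rceil$. For large $n$ we have $h_{m'}\geq h_m/5\geq\frac{\ep h_n}{12Q}$, and $\bar\alpha_J\geq h_J-1$. So \eqref{lin} gives
$$\Pi_j\bar\alpha_j\geq h_{\min(j,m')}-1\geq\frac{\ep h_j}{12Q}-1,\qquad\Pi_j(s-\bar\alpha_j)\geq s-\bar\alpha_J\geq\ep h_n.$$
Dividing by $\Pi_j$ completes the proof.
\end{proof}

We can now put the pieces together.

\begin{thm}\label{t2}
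For every regular fee sequence and every $0<\ep\leq\frac12$ there is a constant $C$, such that if $(n,A,B)$ satisfies \eqref{range} and
$$(A+B)\ln\frac{A+B}{\max(A,B)}\leq M-Cn,$$
then the game has no Nash equilibrium.
\end{thm}

\begin{proof}
Take $C$ from Proposition~\ref{steer}. It is enough to prove the claim for large $n$, since enlarging $C$ makes the assumption void for any given finite set of values of $n$. Suppose then that there are counterexamples with $n\to\infty$. By symmetry we may assume $A\leq B$.

Use Section~\ref{gp} with $\delta=\ep/10$, fix $J$ with $\kappa h_J\geq\alpha_*+2$, and take $X_i,\bar\alpha_i$ from Proposition~\ref{steer}. For $j=n,n-1,\dots,J$ we construct positions $(j,j\alpha_j,j\beta_j)$, of price $t_j$, each of which has an equilibrium and satisfies
\begin{equation}\label{track}
|\alpha_j-\bar\alpha_j|\leq\tfrac12,\qquad|t_j-s|\leq\tfrac12.
\end{equation}
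The first is the given game. In what follows $n$, and hence $s$, is large, and all implied constants depend only on $\ep$.

Suppose we have reached $j>J$. Then $\min(\alpha_j,\beta_j)\geq2\kappa h_j-2\geq\alpha_*+\kappa h_j$, and $f_{j-1}\leq\frac s{1+\ep}\leq(1-2\delta)t_j$. So \eqref{hyp} holds with this position as the starting position. Its number $\rho_j=1-\exp(-Kh_j/t_j)$ satisfies
$$\rho_j^{\kappa h_j}\leq s^{-6}.$$
Indeed, if $h_j\leq\sqrt s$, then $\rho_j\leq s^{-1/3}$ and $\kappa h_j\geq18$. If $h_j>\sqrt s$, we use $\rho_j\leq1-\exp(-K/\ep)$.

Thus Proposition~\ref{rigid} applies, with $d=O(s^{-6})$ and $\omega=O(s^{-3/2})$. With positive probability both investments are positive and within $\omega$ of the proportional ones, and the outcome is $X=X_{j-1}$. By (E1), some position arising in this way has an equilibrium, and we take it as our next position. Since $\frac1{j-1}\leq\gamma_{j-1}$, it satisfies
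\begin{align*}
t_{j-1}&=t_j+O(\gamma_{j-1}s^{-3/2}),\\
\alpha_{j-1}&=\Big(1+\frac{\gamma_{j-1}}{t_j}\Big)\alpha_j-\gamma_{j-1}X_{j-1}+O(\gamma_{j-1}s^{-3/2}).
\end{align*}
Summing the first equation over the steps made so far, and using $h_n=O(s)$, we see that all prices so far are $s+O(s^{-1/2})$. Since $\alpha_j\leq t_j$, we may therefore replace $t_j$ by $s$ in the second equation without changing the order of its error. Errors in this linear recursion are amplified by a factor of at most $Q$, so $\alpha_{j-1}=\bar\alpha_{j-1}+O(s^{-1/2})$. In particular \eqref{track} holds for $j-1$.

At the end we have $J$-stage positions with equilibria, in which PI's resource tends to $J(h_J-D)$ and PII's resource tends to infinity. But $J(h_J-D)\in Z_J$ by Theorem~\ref{t1}, a contradiction.
\end{proof}

The curve in Theorem~\ref{t2} cannot be moved by any constant factor.

\begin{prop}\label{ex}
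For regular fees, $0<\ep\leq\frac12$ and $n$ large enough, every game with $\Lambda(A,B)\geq(1+\ep)M$ has a Nash equilibrium.
\end{prop}

\begin{proof}
Let $\delta=\ep/10$, \ $t_0=(A+B)/n$ and $T=(1+\delta)t_0$. We have $f_{n-1}\leq h_n\leq\Lambda(A,B)/n\leq t_0\ln2$, which gives the first two conditions of \eqref{hyp}. The function $-t^2\ln(1-u/t)$ is nondecreasing for $t\geq2u$. Taking $u=\min(A,B)/n$, we see that initially
$$-T\ln\Big(1-\frac\alpha T\Big)\geq\frac{\Lambda(A,B)}{(1+\delta)n}\geq\Big(1+\frac\ep2\Big)h_n.$$
By \eqref{dyn}, a proportional investment at a price at most $T$ gives $T-\alpha'\leq(T-\alpha)\exp(\gamma_{j-1}/T)$. So from the start, up to and including the stop,
$$\alpha\geq T\Big(1-\exp\Big(-\frac{\ep h_n}{2T}\Big)\Big)\geq\frac{\ep h_n}4\geq\alpha_*.$$
The same holds for PII. Thus \eqref{hyp} holds and a stop of kind (c) is impossible. By Proposition~\ref{key} the cautious strategies guarantee the two shares. These add up to $n$, so the strategies form an equilibrium.
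\end{proof}

We spell out the results for the two examples of \cite{nn}, with equal resources $A=B$ and large $n$. Here $\Lambda(A,A)=2A\ln2$, and $C$ depends on $\ep$.
\begin{enumerate}
\item For the biological fees $f_i=i$ we have $M=n(n-1)$. There is no equilibrium if $(\frac12+\ep)n^2\leq A\leq\frac{n^2}{2\ln2}-Cn$, and there is one if $A\geq(1+\ep)\frac{n^2}{2\ln2}$.
\item For the constant fees $f_i=1$ we have $M=n\ln n+O(n)$. There is no equilibrium if $\ep n\log_2n\leq A\leq\frac12n\log_2n-Cn$, and there is one if $A\geq(\frac12+\ep)n\log_2n$.
\end{enumerate}
In both ranges of nonexistence, either player could pay all the fees by himself. Existence is also not monotone in the resources. For any regular fees and large $n$, the game $(n,0.8M,0.8M)$ has an equilibrium and the game $(n,0.8M,2M)$ has none, since $1.6\ln2>1>2.8\ln1.4$.

Theorem~\ref{t2} concerns exact equilibria. In its range the cautious strategies guarantee the two shares up to $o(1)$, and so form an approximate equilibrium. We have not determined the region of existence outside \eqref{range}, in particular for constant fees and resources of order $n$, nor for three or more players.

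\end{document}
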